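\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\AV}{{}^{\mathbf A}\boldsymbol V}
\newcommand{\AF}{{}^{\mathbf A}\boldsymbol F}
\newcommand{\JA}{\mathbf J_{\mathbf A}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title{Virtual decomposition control of parallel--serial hydraulic manipulators with ideal valves: proving the pressure and stroke bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability theorem of Petrovi\'c and Mattila for virtual decomposition control (VDC) of parallel--serial hydraulic manipulators assumes that, in closed loop, the pistons avoid the cylinder ends and the chamber pressures stay between the return and supply levels. This paper removes both assumptions for their model, with one ideal spool valve per cylinder, in free motion and with smooth friction. A state-dependent dither is added to the required piston force. Consider any desired motion of bounded jerk that keeps a margin from the stroke limits and stall forces, and initial errors in an explicit set. With known parameters, the solution exists for all time, keeps positive stroke and pressure margins, and converges exponentially. Apart from an initial time interval, no other motion of bounded jerk can be tracked with such margins by any input. With uncertain inertia, friction, bulk modulus and flow coefficients, the bounds persist and convergence is asymptotic, provided that accelerations are measured and the force margin holds over the parameter box. Exact convergence may use an unbounded dither frequency. With known parameters, a frequency of order $1/\eps$ gives an error of order $\eps$, and under sufficiently large overrunning loads every input needs order $1/\eps$ valve reversals for this accuracy. The motions near which the original law keeps its margins without dither are also characterised.
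\end{abstract}

\section{Introduction}

Nonlinear model-based control is the leading approach to accurate motion of hydraulic manipulators \cite{survey}. Within it, virtual decomposition control (VDC) \cite{zhu} has the advantage that rigid bodies and actuators are handled as separate modules.

Petrovi\'c and Mattila \cite{pm} gave a compact Newton--Euler (N--E) model of manipulators built from closed-chain revolute segments and prismatic segments, and based a VDC law on it. Their stability result \cite[Theorem~5]{pm} gives asymptotic tracking for known parameters. It depends on two hypotheses about the closed-loop solution itself: no piston reaches a cylinder end, and every chamber pressure remains strictly between the return and supply pressures \cite[Assumptions~4 and~5]{pm}. The proof also takes the required velocities and accelerations to be bounded.

The pressure hypothesis is the difficult one. A cylinder has two pressures and one input. The law regulates the piston force, and the remaining pressure level does not appear in the Lyapunov function. Steady-state calculations show that an overrunning load can drive this level out of range \cite{jelali}. The usual remedy is additional hardware, such as independent metering \cite{tabor}, which has also been combined with VDC \cite{smismo}. With a single valve, the pressure level is commonly regarded as uncontrollable \cite{bideaux}, or it is left out by taking the force as the state \cite{dallabona}.

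The stability theory has been developed in other directions. Exponential force tracking for one cylinder goes back to \cite{sohl}, and adaptive force control to \cite{piedboeuf}, among others. Exponential stability of modular laws is known for torque-driven joints \cite{humaloja,geometric}. For the present class of hydraulic manipulators, Hejrati and Mattila \cite{orc} obtain semi-global uniform ultimate boundedness under disturbances, dead zone and backlash. To the author's knowledge, none of these works proves that the individual chamber pressures of a single-valve cylinder remain in range.

\textit{This paper makes the stroke and pressure hypotheses into conclusions, without adding a valve.} The results are: \textbf{1)} a stability theorem with hypotheses on the data only, \textbf{2)} a description of all motions that can be tracked with margins, and \textbf{3)} a description of when the original law suffices, with a lower bound for a class of motions on which it fails. All of them concern the ideal valve model of \cite{pm}, free motion, smooth friction and desired motions of bounded jerk.

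In more detail:

\textbf{1)} A small oscillation is added to the required force once a pressure comes near a limit. An orifice with almost no pressure drop passes almost no oil, whereas the other orifice of the same chamber passes a great deal. Valve reversals therefore push the pressure away from the limit. Theorem~\ref{thm:main} turns this into global existence, explicit margins and convergence from an explicit set of initial errors. Convergence is exponential for known parameters. It is asymptotic for uncertain ones, given measured accelerations and a force margin over the parameter box.

\textbf{2)} For known parameters, the desired motion only has to stay away from the stroke limits and stall forces. Theorem~\ref{thm:iff} shows that, for large times, this is necessary under any input.

\textbf{3)} For known parameters, the law of \cite{pm} keeps its margins near a desired motion precisely when that motion can be executed exactly with margins (Theorem~\ref{thm:plain}). Some motions covered by Theorem~\ref{thm:main} cannot be so executed. For long strokes under large overrunning loads, any input with accuracy $\mathcal E$ needs order $1/\mathcal E$ valve reversals (Theorem~\ref{thm:lower}). The proposed law attains that accuracy with $O(1/\mathcal E)$ dither cycles.

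Several ingredients are borrowed. The tracking and adaptation argument follows \cite{slotine,zhu,piedboeuf,pm}, and the smooth confinement of estimates follows \cite{akella}. Reshaping a nonlinearity by dither is classical \cite{zames}, and the averaged effect here resembles valve underlap \cite{merritt}. The new parts are the feedback form of the dither, the pressure estimate that it yields, and the converse results.

Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:model} states the model. Section~\ref{sec:control} forms the control action, Section~\ref{sec:stab} states the stability results, and Section~\ref{sec:algo} gives the order of computation. An example, a discussion and conclusions follow in Sections~\ref{sec:example}--\ref{sec:concl}. The proofs are in the appendices.

\section{Mathematical foundations and VDC preliminaries}
\label{sec:prelim}

Throughout, $a^\pm=\max(\pm a,0)$ and $|\cdot|$ is the Euclidean norm. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. The letter $C$ denotes constants that do not depend on time or on the dither amplitude.

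\subsection{Net and required forces of a rigid body}

Let $\AV\in\mathbb R^6$ be the linear/angular velocity of a body in its own frame $\{\mathbf A\}$, and let $\AV_r$ be its required value. The net and required net force/moment vectors are \cite{zhu}:
\begin{align}
\AF^*&=\mathbf M_{\mathbf A}\ddt\AV+\mathbf C_{\mathbf A}\AV+\mathbf G_{\mathbf A},\\
\AF^*_r&=\mathbf M_{\mathbf A}\ddt\AV_r+\mathbf C_{\mathbf A}\AV_r+\mathbf G_{\mathbf A}+\mathbf K_{\mathbf A}(\AV_r-\AV).\label{eq:Fr}
\end{align}
The mass matrix $\mathbf M_{\mathbf A}$ and the gain $\mathbf K_{\mathbf A}$ are constant, symmetric and positive definite. The matrix $\mathbf C_{\mathbf A}$ depends on the angular velocity and is skew-symmetric. The terms $\mathbf M_{\mathbf A}$, $\mathbf C_{\mathbf A}$ and $\mathbf G_{\mathbf A}$ are linear in the inertial parameters.

\begin{lem}[\cite{tao}]\label{lem:tao}
A function in $L_2[0,\infty)$ with a bounded derivative tends to zero.
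\end{lem}

\subsection{Confined parameter estimates}

An unknown constant $\pi$ is taken to lie in a known open interval $(\pi_0-b_\pi,\pi_0+b_\pi)$. As in \cite{akella}, its estimate is $\hat\pi=\pi_0+b_\pi\tanh\zeta_\pi$, where $\zeta_\pi$ is a controller state. Put $\tilde\pi=\hat\pi-\pi$, let $\zeta^*$ be the value of $\zeta_\pi$ at which $\tilde\pi=0$, and define:
\begin{equation}
B_\pi=b_\pi\int_{\zeta^*}^{\zeta_\pi}(\tanh\tau-\tanh\zeta^*)\,\mathrm d\tau\geqslant0,
\qquad\text{so that}\qquad \dot B_\pi=\tilde\pi\,\dot\zeta_\pi .\label{eq:B}
\end{equation}
At $\zeta_\pi=0$, one has $B_\pi=b_\pi(\zeta^*\tanh\zeta^*-\ln\cosh\zeta^*)\leqslant b_\pi\ln2$, since the bracket increases with $|\zeta^*|$ to $\ln 2$. For a known parameter, $\hat\pi=\pi$ and $B_\pi=0$.

\section{Dynamics of the manipulator and its actuators}
\label{sec:model}

\subsection{Rigid-body relations}

The manipulator is that of \cite{pm}. Its cylinders, in revolute and prismatic segments alike, are numbered $j=1,\dots,n$. The piston positions form the vector $x\in\mathcal X=\prod_j(0,s_j)$.

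\begin{assumption}\label{ass:mech}
The base is fixed, the end-effector is free, and the passive joints are frictionless. The triangle of each revolute segment is non-degenerate on the closed stroke. Each piston friction $f_{fj}(\dot x_j)$ is non-decreasing, vanishes at zero, and is a linear combination of known $C^2$ functions.
\end{assumption}

The loop-closure functions then give every joint angle as a smooth function of $x$. Hence $\AV=\JA(x)\dot x$, with $\JA$ smooth on $\ol{\mathcal X}$. For given net forces/moments, the N--E recursion of \cite[Theorems~3 and~4]{pm} returns the actuator forces that balance them. By the principle of virtual power, these equal $\sum_{\mathbf A}\JA^T\AF^*$. The vector $f_p$ of piston forces therefore satisfies:
\begin{equation}
\mathbf M(x)\ddot x+\mathbf C(x,\dot x)\dot x+g(x)+f_f(\dot x)=f_p,\label{eq:mech}
\end{equation}
where
\[
\mathbf M=\sum\JA^T\mathbf M_{\mathbf A}\JA,\qquad
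\mathbf C=\sum\JA^T(\mathbf M_{\mathbf A}\dot{\mathbf J}_{\mathbf A}+\mathbf C_{\mathbf A}\JA),\qquad
g=\sum\JA^T\mathbf G_{\mathbf A}.
\]
The matrix $\dot{\mathbf M}-2\mathbf C$ is skew-symmetric. Put $\mathbf K=\sum\JA^T\mathbf K_{\mathbf A}\JA$. If all bodies are at rest, then $\dot x=0$. By compactness there are thus positive constants with:
\[
m_0\mathbf I\preceq\mathbf M(x)\preceq m_1\mathbf I,\qquad \mathbf K(x)\succeq k_0\mathbf I\qquad(x\in\ol{\mathcal X}).
\]
Let $\theta$ collect the inertial and friction parameters, and let $\Theta$ be the closed box formed by their intervals. If they are known, then $\Theta=\{\theta\}$. The regressor $\mathbf Y$ is defined by:
\[
\mathbf Y(x,\dot x,\dot x_r,\ddot x_r)\theta=\mathbf M(x)\ddot x_r+\mathbf C(x,\dot x)\dot x_r+g(x)+f_f(\dot x_r).
\]

\subsection{Pressure and spool valve dynamics}

The index $j$ is dropped whenever a single cylinder is considered. The piston areas are $A_a\geqslant A_b>0$. The supply and return pressures $p_s>p_r$ are constant, $P=p_s-p_r$, and $\alpha=1/\beta$, where $\beta$ is the bulk modulus. The flow coefficients $(c_{p1},c_{n1},c_{p2},c_{n2})$ of \cite{pm} are renamed $(c_1,c_2,c_3,c_4)$, and:
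\[
y_1=\frac{\sqrt{p_s-p_a}}{x},\quad y_2=\frac{\sqrt{p_a-p_r}}{x},\quad
y_3=\frac{\sqrt{p_s-p_b}}{s-x},\quad y_4=\frac{\sqrt{p_b-p_r}}{s-x}.
\]
With valve voltage $u$, the continuity equations of \cite{pm} read:
\begin{align}
\alpha A_a\dot p_a&=c_1y_1u^+-c_2y_2u^--A_a\dot x/x,\label{eq:pa}\\
\alpha A_b\dot p_b&=c_3y_3u^--c_4y_4u^++A_b\dot x/(s-x).\label{eq:pb}
\end{align}
For $f_p=A_ap_a-A_bp_b$, they give:
\begin{equation}
\alpha\dot f_p=u_f-\kappa(x)\dot x,\qquad
u_f=(c_1y_1+c_4y_4)u^+-(c_2y_2+c_3y_3)u^-,\qquad
\kappa(x)=\frac{A_a}{x}+\frac{A_b}{s-x}.\label{eq:fp}
\end{equation}
The hydraulic parameters and their intervals are contained in known ranges $[\ul\alpha,\ol\alpha]$ and $[\ul c,\ol c]$, with $\ul\alpha,\ul c>0$.

The four \emph{pressure margins} of the cylinder are:
\[
d_1=A_a(p_s-p_a),\quad d_2=A_a(p_a-p_r),\quad d_3=A_b(p_s-p_b),\quad d_4=A_b(p_b-p_r).
\]
In terms of the stall forces $\ol F=A_ap_s-A_bp_r$ and $\ul F=A_ap_r-A_bp_s$, they satisfy:
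\begin{equation}
d_1+d_4=\ol F-f_p,\qquad d_2+d_3=f_p-\ul F.\label{eq:sum}
\end{equation}
Orifice $i$ is open together with orifice $i'=5-i$. The other orifice of the same chamber is denoted by $\bar\imath$, so the bar exchanges $1$ with $2$ and $3$ with $4$.

Let $\mathcal O$ be the open set of plant states with $x\in\mathcal X$ and all $d_{ij}>0$. Assumptions~4 and~5 of \cite{pm} say that the solution never leaves $\mathcal O$. They are not made here. A solution is said to \emph{keep its margins} if all $x_j$, $s_j-x_j$ and $d_{ij}$ are bounded below by a positive constant.

\subsection{Admissible and executable motions}

A \emph{desired motion} is a function $x_d:[0,\infty)\to\ol{\mathcal X}$ for which $\dot x_d$ and $\ddot x_d$ are bounded and $\ddot x_d$ is Lipschitz. Quintic rest-to-rest paths are of this kind. Write $\mathcal F=\prod_j(\ul F_j,\ol F_j)$ and:
\[
\mathbf Y_d=\mathbf Y(x_d,\dot x_d,\dot x_d,\ddot x_d),\qquad f_d=\mathbf Y_d\theta,\qquad
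u_{fjd}=\alpha\dot f_{jd}+\kappa_j(x_{jd})\dot x_{jd}.
\]

\begin{defn}
A desired motion is \emph{admissible} if $(x_d(t),\mathbf Y_d(t)\hat\theta)$ lies in one compact subset of $\mathcal X\times\mathcal F$ for all $t\geqslant0$ and $\hat\theta\in\Theta$. It is \emph{executable} if some input produces a solution on $[0,\infty)$ that has $x\equiv x_d$ and keeps its margins.
\end{defn}

For known parameters, Eq.~\eqref{eq:sum} shows that executable motions are admissible. Section~\ref{sec:example} shows that the converse fails.

\section{Forming the control action}
\label{sec:control}

The gains $\lambda_j$, $k_{xj}$, $k_{fj}$ and $\Gamma_\pi$ below are arbitrary positive numbers. With $\boldsymbol\Lambda=\operatorname{diag}(\lambda_j)$ and piston position feedback, define:
\begin{equation}
\xi=x_d-x,\qquad \dot x_r=\dot x_d+\boldsymbol\Lambda\xi,\qquad \sigma=\dot x_r-\dot x,\qquad
f_{pr}=\mathbf Y(x,\dot x,\dot x_r,\ddot x_r)\hat\theta+\mathbf K(x)\sigma.\label{eq:fpr}
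\end{equation}
Thus $f_{pr}$ is the output of the N--E recursion applied to Eq.~\eqref{eq:Fr} with $\AV_r=\JA\dot x_r$, plus friction, all evaluated at the estimates. Since $\ddot x_r=\ddot x_d+\boldsymbol\Lambda(\sigma-\boldsymbol\Lambda\xi)$, it is a function of $(t,\xi,\sigma,\hat\theta)$.

Each cylinder is given a phase $\phi$, with $\phi(0)=0$. Its dither and force error are:
\begin{equation}
\delta=\eps(t)\sin\phi,\qquad \eps(t)=\eps_0\exp(-\gamma t),\qquad e=f_{pr}+\delta-f_p,
\end{equation}
where $\eps_0>0$ and $\gamma\geqslant0$. The voltage-related term of \cite{pm} becomes:
\begin{equation}
v=\hat\alpha\dot f_{pr}+\kappa(x)\dot x+k_x\sigma+k_fe.\label{eq:v}
\end{equation}
With two design constants $h_0\in(0,1]$ and $\eta>0$, the phase advances as:
\begin{equation}
\dot\phi=\frac{D}{\eps},\qquad
D=\frac{6\chi}{\ul\alpha}\left(|v|+\frac{\kappa(x)|\dot x|}{h_0}\right),\qquad
\chi=\min\Bigl\{1,\bigl(2-\min_i d_i/\eta\bigr)^+\Bigr\}.\label{eq:phase}
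\end{equation}
Hence $\dot\delta=D\cos\phi+\dot\eps\sin\phi$. The control voltage is:
\begin{equation}
u=\frac{w^+}{\hat c_1y_1+\hat c_4y_4}-\frac{w^-}{\hat c_2y_2+\hat c_3y_3},\qquad w=v+\hat\alpha\dot\delta.\label{eq:u}
\end{equation}
Put $\psi_i=y_iu^+$ for $i=1,4$ and $\psi_i=-y_iu^-$ for $i=2,3$. Each cylinder has its own hydraulic estimates, and the unknown parameters are updated by:
\begin{equation}
\dot\zeta_{\theta_k}=\Gamma_{\theta_k}(\mathbf Y^T\sigma)_k,\qquad
\dot\zeta_\alpha=\Gamma_\alpha\frac{e\,(\dot f_{pr}+\dot\delta)}{k_x},\qquad
\dot\zeta_{c_i}=-\Gamma_{c_i}\frac{e\,\psi_i}{k_x}.\label{eq:adapt}
\end{equation}

The derivative $\dot f_{pr}$ contains $\ddot x$. This is computed from Eq.~\eqref{eq:mech} if $\theta$ is known, and it must be measured otherwise.

With known parameters and $\delta\equiv0$, Eqs.~\eqref{eq:v} and \eqref{eq:u} are the law of \cite{pm}, called the \emph{undithered law} below. In estimates it corresponds to $\eps_0=0$. A cylinder has $\delta=0$ until one of its pressure margins first falls below $2\eta$.

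\section{Stability analysis}
\label{sec:stab}

Assumption~\ref{ass:mech} is in force from here on.

\subsection{Tracking errors and pressure margins}

The non-negative accompanying function and the size of the error are:
\begin{equation}
\nu=\frac12\sigma^T\mathbf M\sigma+\sum_j\frac{\alpha e_j^2}{2k_{xj}}+\sum_\pi\frac{B_\pi}{\Gamma_\pi},\qquad E=|\xi|+|\sigma|+|e|.
\end{equation}
If all parameters are known, put $\mu=\min\{k_0/(2m_1),\min_j\beta k_{fj}\}$ and fix any rate $\rho$ with $0<\rho<\min\{\mu,\min_j\lambda_j\}$. If some parameter is estimated, put $\mu=0$.

\begin{lem}\label{lem:err}
As long as the closed-loop solution remains in $\mathcal O$:
\begin{equation}
\dot\nu\leqslant-\frac{k_0}2|\sigma|^2-\sum_j\frac{k_{fj}}{k_{xj}}e_j^2+\frac{n\eps^2}{2k_0}
\leqslant-2\mu\nu+\frac{n\eps^2}{2k_0}.\label{eq:dnu}
\end{equation}
If all parameters are known and $\gamma\leqslant\rho$, then also:
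\begin{equation}
E(t)\leqslant C\bigl(E(0)\exp(-\rho t)+\eps_0\exp(-\gamma t)\bigr).\label{eq:exp}
\end{equation}
If, in addition, $E$ stays below a fixed bound and $x$, $x_d$ stay in a fixed compact subset of $\mathcal X$, then:
\begin{equation}
|\dot x-\dot x_d|+|f_p-f_d|+|v-u_{fd}|\leqslant C(E+\eps).\label{eq:lip}
\end{equation}
\end{lem}

The pressure estimate uses the share of the command $w$ that passes through orifice $i$:
\begin{equation}
h_i=\frac{c_iy_i}{\hat c_iy_i+\hat c_{i'}y_{i'}}.
\end{equation}
For $\ell,\Delta>0$, consider the following bounds on a cylinder:
\begin{equation}
\ell\leqslant x\leqslant s-\ell,\qquad \ul F+\Delta\leqslant f_p\leqslant\ol F-\Delta.\label{eq:margins}
\end{equation}

\begin{defn}
The pair $(h_0,\eta)$ \emph{fits} $(\ell,\Delta)$ if, for all states in $\mathcal O$ satisfying Eq.~\eqref{eq:margins}, all flow coefficients and estimates in their intervals, and all $i$:
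\begin{equation}
d_i\leqslant\eta\quad\Longrightarrow\quad h_i\leqslant\frac{h_0\ul\alpha}{3\ol\alpha}\quad\text{and}\quad h_{\bar\imath}\geqslant h_0.\label{eq:fit}
\end{equation}
\end{defn}

\begin{lem}\label{lem:press}
Fitting pairs always exist. One choice is:
\begin{equation}
h_0=\frac{\ul c\,\ell}{3\ol c\,s},\qquad
0<\eta\leqslant\frac{A_b}{2A_a}\left(\frac{h_0^2\ul\alpha}{\ol\alpha}\right)^2\Delta.\label{eq:choice}
\end{equation}
Let $(h_0,\eta)$ fit $(\ell,\Delta)$. If a closed-loop solution lies in $\mathcal O$ and the cylinder satisfies Eq.~\eqref{eq:margins} on $[0,T)$, then:
\begin{equation}
d_i(t)\geqslant\min\{d_i(0),\eta\}-2\eps_0\qquad(0\leqslant t<T,\ i=1,\dots,4).
\end{equation}
\end{lem}

Lemma~\ref{lem:press} involves one cylinder and needs no bound on $v$ or $\dot x$, so it respects the modularity of VDC. The two lemmas are proved in Appendices~\ref{app:err} and~\ref{app:press}.

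\subsection{Stability of the entire manipulator}

\begin{defn}
A number $r>0$ is a \emph{safe radius with margins} $(\ell,\Delta)$ if the bounds
\begin{equation}
|\sigma|\leqslant r,\qquad |\xi_j|\leqslant r/\lambda_j,\qquad |e_j|\leqslant r\sqrt{m_0k_{xj}/\ul\alpha}\qquad(j=1,\dots,n)\label{eq:tube}
\end{equation}
imply, for all $t\geqslant0$, $\hat\theta\in\Theta$ and $j$, that:
\[
\ell\leqslant x_{jd}(t)-\xi_j\leqslant s_j-\ell,\qquad
\ul F_j+2\Delta\leqslant f_{pjr}(t,\xi,\sigma,\hat\theta)-e_j\leqslant\ol F_j-2\Delta.
\]
\end{defn}

Every admissible motion has a safe radius with some positive margins. Indeed, $f_{pr}(t,0,0,\hat\theta)=\mathbf Y_d(t)\hat\theta$, and $f_{pr}$ is continuous in $(\xi,\sigma)$, uniformly in $t$ and $\hat\theta$.

\begin{thm}\label{thm:main}
Let $x_d$ be admissible, let $r$ be a safe radius with margins $(\ell,\Delta)$, and let each pair $(h_{0j},\eta_j)$ fit $(\ell,\Delta)$. If some parameter is estimated, let $\gamma>0$. Take any initial state in $\mathcal O$ with:
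\begin{equation}
|\xi_j(0)|\leqslant r/\lambda_j\quad(j=1,\dots,n),\qquad \nu(0)<m_0r^2/2.\label{eq:init}
\end{equation}
Put $d_*=\min_{i,j}\min\{d_{ij}(0),\eta_j\}$, and choose $\eps_0>0$ so that:
\begin{equation}
\eps_0\leqslant\min\{\Delta,d_*/4\},\qquad
\nu(0)+\frac{n\eps_0^2}{4k_0\max\{\mu,\gamma\}}\leqslant\frac{m_0r^2}2.\label{eq:eps}
\end{equation}
Then the control action in Eqs.~\eqref{eq:fpr}--\eqref{eq:adapt} has the following properties.
\begin{itemize}
\item[a)] The solution is unique and exists for all $t\geqslant0$, with
\[
\ell\leqslant x_j\leqslant s_j-\ell,\qquad d_{ij}\geqslant d_*/2,\qquad |u_j|\leqslant C,\qquad \dot\phi_j\leqslant C/\eps.
\]
The actual and required velocities and accelerations are bounded.
\item[b)] If $\gamma>0$, then $x_d-x$, $\dot x_d-\dot x$ and $f_{pr}-f_p$ tend to zero. So do the errors in the joint angles and joint velocities.
\item[c)] If all parameters are known and $0\leqslant\gamma\leqslant\rho$, then
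\[
|x_d-x|+|\dot x_d-\dot x|+|f_d-f_p|\leqslant C\bigl(E(0)\exp(-\rho t)+\eps_0\exp(-\gamma t)\bigr).
\]
\end{itemize}
\end{thm}

Since $\delta(0)=0$, the value $\nu(0)$ does not depend on $\eps_0$, so Eq.~\eqref{eq:eps} can always be met. The initial pressure level is free within the open range. The true parameters may lie anywhere in their intervals: with $\zeta_\pi(0)=0$ they contribute at most $\ln2\sum_\pi b_\pi/\Gamma_\pi$ to $\nu(0)$, and $r$ does not depend on the gains $\Gamma_\pi$.

For known parameters, the errors obey a closed system in which neither the valve nor the pressure level appears (see Appendix~\ref{app:err}):
\begin{equation}
\dot\xi=\sigma-\boldsymbol\Lambda\xi,\qquad
\mathbf M\dot\sigma+(\mathbf C+\mathbf K)\sigma+f_f(\dot x_r)-f_f(\dot x)=e-\delta,\qquad
\alpha\dot e_j=-k_{xj}\sigma_j-k_{fj}e_j.\label{eq:ideal}
\end{equation}
This allows Eq.~\eqref{eq:init} to be relaxed.

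\begin{corollary}\label{cor:region}
Let the parameters be known and $x_d$ be admissible. Take an initial state in $\mathcal O$ for which the solution of Eq.~\eqref{eq:ideal} with $\delta\equiv0$ has $x\in\mathcal X$ and $f_{pr}-e\in\mathcal F$ for all $t\geqslant0$. Then there are $\ell,\Delta>0$ such that a)--c) hold for any fitting pairs and all sufficiently small $\eps_0$.
\end{corollary}

For an admissible motion, this covers every initial state from which the undithered law satisfies Assumptions~4 and~5 of \cite{pm}. Point-to-point motions admit a global statement that also respects a voltage limit.

\begin{corollary}\label{cor:rest}
Let the parameters be known and let $\ol u>0$. Take any initial state in $\mathcal O$ with $\dot x(0)=0$ and $f_p(0)=g(x(0))$. Let $x_\infty$ lie in the same connected component of $\{x\in\mathcal X:g(x)\in\mathcal F\}$ as $x(0)$. Then the desired motion and the dither can be chosen so that the solution keeps its margins, $x\to x_\infty$ exponentially, $|u_j|\leqslant\ol u$, and the frequencies $\dot\phi_j$ are bounded.
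\end{corollary}

The class of desired motions cannot be enlarged, except on an initial interval.

\begin{thm}\label{thm:iff}
For known parameters and a desired motion $x_d$, the following are equivalent.
\begin{itemize}
\item[a)] Some input produces, on some interval $[t_0,\infty)$, a solution that keeps its margins and has $x_d-x\to0$ and $\dot x_d-\dot x\to0$.
\item[b)] The restriction of $x_d$ to some interval $[t_1,\infty)$ is admissible.
\end{itemize}
\end{thm}

Theorem~\ref{thm:main} and its corollaries are proved in Appendix~\ref{app:main}, and Theorem~\ref{thm:iff} in Appendix~\ref{app:iff}.

\subsection{The undithered law}

Put $z=A_a(p_a+\beta\ln(x/s))$. The triple $(x,f_p,z)$ determines both pressures of the cylinder. With $\hat c_i=c_i$, Eqs.~\eqref{eq:pa} and \eqref{eq:fp} give:
\begin{equation}
\alpha\dot z=h_1(x,f_p,z)\,u_f^+-h_2(x,f_p,z)\,u_f^-.\label{eq:z}
\end{equation}
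Executability is thus a property of one scalar equation per cylinder, namely Eq.~\eqref{eq:z} with $(x,f_p,u_f)=(x_d,f_d,u_{fd})$.

\begin{thm}\label{thm:plain}
Let the parameters be known, and apply the undithered law.
\begin{itemize}
\item[a)] Let $x_d$ be executable with pressures $p^*_{aj}$, $p^*_{bj}$. If $E_0=E(0)+\max_j|p_{aj}(0)-p^*_{aj}(0)|$ is small enough, then the solution exists for all $t\geqslant0$, keeps its margins, and satisfies
\[
E(t)\leqslant CE(0)\exp(-\rho t),\qquad |p_{aj}-p_{aj}^*|+|p_{bj}-p_{bj}^*|\leqslant CE_0.
\]
The pressure errors of cylinder $j$ tend to zero if $\int_0^\infty|u_{fjd}|\,\mathrm dt=\infty$.
\item[b)] If $x_d$ is not executable, then no maximal solution in $\mathcal O$ with $E(0)=0$ keeps its margins, whatever the gains and the initial pressure levels.
\end{itemize}
\end{thm}

In case a), the dithered law produces the same solution once each $2\eta_j$ is below the pressure margins of that solution.

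\subsection{Necessity of valve reversals}

For one cylinder, define:
\[
F_0=(A_a-A_b)p_r,\qquad F_c=\left(\frac{c_1A_b}{c_4A_a}\right)^2A_bP.
\]
The force $F_0-F_c$ is the familiar load at which $p_a$ falls to $p_r$ in steady extension. The next result concerns arbitrary inputs beyond that load.

\begin{thm}\label{thm:lower}
Let $R>1$ and $\mathcal E\geqslant0$. Suppose that, on $[0,T]$, the desired motion of a cylinder has $0<x_d<s$, $u_{fd}\geqslant0$ and $f_d\leqslant F_0-R^2F_c-\mathcal E$. Let an integrable input produce a solution in $\mathcal O$ with:
\begin{equation}
|f_p-f_d|+\beta\left|\int_{x_d}^{x}\kappa(\tau)\,\mathrm d\tau\right|\leqslant\mathcal E\qquad\text{on }[0,T].\label{eq:acc}
\end{equation}
If $u\leqslant0$ on each of $N\geqslant0$ intervals and $u\geqslant0$ almost everywhere else, then:
\begin{equation}
N\mathcal E\geqslant\frac{\beta A_b}{2s\exp(\alpha P)}\Bigl[(R-1)\bigl(x(T)-x(0)\bigr)-Rs\bigl(\exp(\alpha P)-1\bigr)\Bigr].\label{eq:lower}
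\end{equation}
In particular, if the bracket is positive for $x=x_d$, then no solution in $\mathcal O$ has $x\equiv x_d$ and $f_p\equiv f_d$ on $[0,T]$.
\end{thm}

For comparison, take known parameters, $\gamma=0$ and $E(0)=0$ in Theorem~\ref{thm:main}. Then Eq.~\eqref{eq:acc} holds with $\mathcal E=C\eps_0$, and $\phi(T)\leqslant CT/\eps_0$. The number of dither cycles is therefore $O(1/\mathcal E)$, the order of the lower bound on $N$. Theorems~\ref{thm:plain} and~\ref{thm:lower} are proved in Appendices~\ref{app:plain} and~\ref{app:lower}.

\section{Systematic formulation of the control law}
\label{sec:algo}

The off-line choices are made in the following order. Admissibility is checked by inverse dynamics along $x_d$. The gains are selected freely, and a safe radius is found with its margins. Equation~\eqref{eq:fit} or \eqref{eq:choice} then gives $h_{0j}$ and $\eta_j$. Finally, $\gamma$ is chosen and Eq.~\eqref{eq:eps} gives $\eps_0$.

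On line, the recursion of \cite{pm} and its time derivative supply $f_{pr}$ and $\dot f_{pr}$, using the first update in Eq.~\eqref{eq:adapt}. Each cylinder then evaluates $\delta$, $e$, $v$, $D$, $\dot\delta$, $u$ and its hydraulic updates, in that order. There is no algebraic loop, because $\ddot x$ is a function of the state and does not depend on $u$.

\section{Worked example}
\label{sec:example}

Let a downward-pointing prismatic segment lower a mass at constant speed through half of its stroke. The other pistons are at rest, with forces inside their ranges. Take $A_a=2A_b$, $c_1=c_4$ and $\alpha P\leqslant0.02$. For the value $P=175$~bar used in \cite{pm}, the last condition means $\beta\geqslant875$~MPa. Let the load be $f_d=F_0-0.6A_bP$.

Since $\ul F=F_0-A_bP$, the motion is admissible when it is completed by a sufficiently gentle start and stop. On the other hand, $F_c=A_bP/4$. Theorem~\ref{thm:lower} therefore applies to the constant-speed phase with $R=3/2$ and any $\mathcal E\leqslant0.03A_bP$. For $x=x_d$, the bracket in Eq.~\eqref{eq:lower} is at least $0.25s-0.031s>0$.

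Consequently, the undithered law started with zero error violates Assumption~5 of \cite{pm} in finite time, for all gains and all initial pressure levels. Theorem~\ref{thm:main} tracks the same motion and keeps both pressures in range.

\section{Discussion}

Compared with \cite[Theorem~5]{pm}, Theorem~\ref{thm:main} assumes nothing about the future of the solution. It also supplies a rate for known parameters and allows uncertain ones. The example shows that the pressure hypothesis could not have been removed for all admissible motions by a better proof alone. The law had to change.

The results depend on the valve model, which has no spool dynamics, dead zone or leakage. If $\gamma>0$ and a persistent motion keeps the dither active, its frequency can grow without bound. For known parameters this is avoided by $\gamma=0$, at the price of an $O(\eps_0)$ error, and it does not occur in Corollary~\ref{cor:rest}. Even a bounded frequency may exceed the bandwidth of a real valve, and reversals consume oil. Equation~\eqref{eq:lower} shows that this difficulty is not specific to the proposed law: a limit on the number of reversals limits the accuracy of every controller on the motions considered there.

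The closed-form constants in Eq.~\eqref{eq:choice} are very conservative, and only Eq.~\eqref{eq:fit} is needed. A prescribed voltage limit is guaranteed only in Corollary~\ref{cor:rest}. The disturbances and input nonlinearities treated in \cite{orc} are not covered, and no simulations or experiments are reported.

\section{Conclusions}
\label{sec:concl}

For parallel--serial hydraulic manipulators in free motion, with ideal valves and smooth friction, one additional controller state per cylinder makes the stroke and pressure bounds of VDC provable from an explicit set of initial errors.

For known parameters, the resulting law tracks every admissible motion exponentially, and admissibility for large times is necessary under any input. The original law suffices near executable motions. For long strokes under large overrunning loads, valve reversals are unavoidable, and their number must grow at least as the reciprocal of the tracking error.

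\appendix

\section{Proof of Lemma \ref{lem:err}}
\label{app:err}

\begin{proof}
Equation~\eqref{eq:fpr} gives $\dot\xi=\sigma-\boldsymbol\Lambda\xi$. Subtracting Eq.~\eqref{eq:mech} from the expression for $f_{pr}$, and using $f_{pr}-f_p=e-\delta$, gives:
\begin{equation}
\mathbf M\dot\sigma+(\mathbf C+\mathbf K)\sigma+f_f(\dot x_r)-f_f(\dot x)=e-\delta-\mathbf Y\tilde\theta.\label{eq:ds}
\end{equation}
For each cylinder, $w=\sum_i\hat c_i\psi_i$ by Eq.~\eqref{eq:u}, while $u_f=\sum_ic_i\psi_i$. Equations~\eqref{eq:fp} and \eqref{eq:v} then give:
\begin{equation}
\alpha\dot e=\alpha(\dot f_{pr}+\dot\delta)-u_f+\kappa\dot x
=-k_x\sigma-k_fe-\tilde\alpha(\dot f_{pr}+\dot\delta)+\sum_i\tilde c_i\psi_i.\label{eq:de}
\end{equation}
For known parameters, these relations are Eq.~\eqref{eq:ideal}.

Now differentiate $\nu$. The term $\sigma^T(\dot{\mathbf M}/2-\mathbf C)\sigma$ vanishes. The friction term is non-positive by monotonicity. The terms $\sigma_je_j$ from Eqs.~\eqref{eq:ds} and \eqref{eq:de} cancel, and all parameter errors cancel by Eqs.~\eqref{eq:B} and \eqref{eq:adapt}. What remains is:
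\[
\dot\nu\leqslant-\sigma^T\mathbf K\sigma-\sum_j\frac{k_{fj}}{k_{xj}}e_j^2-\sigma^T\delta.
\]
Since $|\sigma^T\delta|\leqslant k_0|\sigma|^2/2+n\eps^2/(2k_0)$, the first inequality of Eq.~\eqref{eq:dnu} follows. The second follows from the definition of $\mu$.

For known parameters and $\gamma\leqslant\rho$, integration yields:
\[
\nu(t)\leqslant\nu(0)\exp(-2\mu t)+\frac{n\eps(t)^2}{4k_0(\mu-\gamma)}.
\]
In this case $\nu$ is comparable to $|\sigma|^2+|e|^2$, so $|\sigma|+|e|$ obeys the bound in Eq.~\eqref{eq:exp}. So does $\xi$, because $\dot\xi_j=-\lambda_j\xi_j+\sigma_j$ and $\lambda_j>\rho\geqslant\gamma$.

Finally, write $f_{pr}=\Phi(X_d,\xi,\sigma)$, where $X_d=(x_d,\dot x_d,\ddot x_d)$. The map $\Phi$ is $C^2$, its arguments are bounded, and $f_d=\Phi(X_d,0,0)$. Hence $|f_{pr}-f_d|\leqslant CE$. Moreover:
\[
\dot f_{pr}-\dot f_d=\bigl[\partial_X\Phi(X_d,\xi,\sigma)-\partial_X\Phi(X_d,0,0)\bigr]\dot X_d+\partial_\xi\Phi\,\dot\xi+\partial_\sigma\Phi\,\dot\sigma.
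\]
Here $\dot X_d$ is bounded, and $|\dot\xi|+|\dot\sigma|\leqslant C(E+\eps)$ by Eq.~\eqref{eq:ideal}. Thus $|\dot f_{pr}-\dot f_d|\leqslant C(E+\eps)$. Equation~\eqref{eq:lip} now follows from $f_p=f_{pr}+\delta-e$, Eq.~\eqref{eq:v}, and the Lipschitz continuity of $\kappa$ away from the stroke ends.
\end{proof}

\section{Proof of Lemma \ref{lem:press}}
\label{app:press}

\begin{proof}
\emph{The pair in Eq.~\eqref{eq:choice} fits.} Equation~\eqref{eq:margins} implies $2\Delta\leqslant(A_a+A_b)P\leqslant2A_aP$. Hence $\eta\leqslant\Delta/2$ and $\eta\leqslant A_bP/2$. Let $d_i\leqslant\eta$.

The pressure drop across orifice $i$ is at most $\eta/A_b\leqslant P/2$, so the drop across $\bar\imath$ is at least $P/2$. Every $y_k$ is at most $\sqrt P/\ell$. Therefore:
\[
h_{\bar\imath}\geqslant\frac{\ul c\sqrt{P/2}/s}{2\ol c\sqrt P/\ell}=\frac{\ul c\,\ell}{2\sqrt2\,\ol c\,s}\geqslant h_0.
\]
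By Eq.~\eqref{eq:sum}, $d_{i'}\geqslant\Delta-\eta\geqslant\Delta/2$. Therefore:
\[
h_i\leqslant\frac{\ol c\,y_i}{\ul c\,y_{i'}}
\leqslant\frac{\ol c\sqrt{\eta/A_b}/\ell}{\ul c\sqrt{\Delta/(2A_a)}/s}
=\frac1{3h_0}\sqrt{\frac{2A_a\eta}{A_b\Delta}}\leqslant\frac{h_0\ul\alpha}{3\ol\alpha}.
\]

\emph{The margin estimate.} Fix $i$. Put $\varsigma=1$ if $i\in\{1,4\}$, and $\varsigma=-1$ otherwise. Substituting Eq.~\eqref{eq:u} into Eqs.~\eqref{eq:pa} and \eqref{eq:pb} gives, in all four cases:
\begin{equation}
\alpha\dot d_i\geqslant-h_i(\varsigma w)^++h_{\bar\imath}(\varsigma w)^--\kappa|\dot x|.\label{eq:dd}
\end{equation}
Let $m=\min\{d_i(0),\eta\}$, and suppose that $d_i(t_2)<m$. Let $t_1<t_2$ be the last earlier time at which $d_i=m$. On $[t_1,t_2]$ one has $d_i\leqslant\eta$, so $\chi=1$ and Eq.~\eqref{eq:fit} applies.

Define $H(a)=h_0a^--h_0\ul\alpha\,a^+/(3\ol\alpha)$. This function has Lipschitz constant $h_0$. Since $\ul\alpha\leqslant\hat\alpha\leqslant\ol\alpha$, it also satisfies:
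\[
H(\hat\alpha a)\geqslant h_0\ul\alpha\left(a^--\frac{a^+}3\right)=h_0\ul\alpha\,\frac{|a|-2a}{3}.
\]
By Eqs.~\eqref{eq:dd} and \eqref{eq:fit}, and because $w=v+\hat\alpha\dot\delta$:
\[
\alpha\dot d_i\geqslant H(\varsigma w)-\kappa|\dot x|\geqslant H(\varsigma\hat\alpha\dot\delta)-h_0|v|-\kappa|\dot x|.
\]
Equation~\eqref{eq:phase} says that $h_0|v|+\kappa|\dot x|=h_0\ul\alpha D/6$. Consequently:
\begin{equation}
\frac{\alpha}{h_0\ul\alpha}\,\dot d_i\geqslant\frac{|\dot\delta|}3-\frac{2\varsigma\dot\delta}3-\frac D6.\label{eq:key}
\end{equation}
Next, $D=\eps\dot\phi\geqslant0$ and $\dot\eps\leqslant0$ give:
\begin{align*}
|\dot\delta|\geqslant D\cos^2\phi+\dot\eps
&=\frac D2+\frac14\ddt(\eps\sin2\phi)+\dot\eps\left(1-\frac{\sin2\phi}4\right)\\
&\geqslant\frac D2+\frac14\ddt\bigl(\eps\sin2\phi+5\eps\bigr).
\end{align*}
When this is inserted into Eq.~\eqref{eq:key}, the terms in $D$ cancel and leave a total derivative:
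\[
\frac{\alpha}{h_0\ul\alpha}\,\dot d_i\geqslant\frac1{12}\ddt\Bigl[\eps\,(5+\sin2\phi-8\varsigma\sin\phi)\Bigr].
\]
The bracket takes values in $[-4\eps_0,14\eps_0]$, and $h_0\ul\alpha/\alpha\leqslant1$. Integration over $[t_1,t_2]$ gives $d_i(t_2)\geqslant m-3\eps_0/2\geqslant m-2\eps_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and its corollaries}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The closed-loop state consists of $x$, $\dot x$, the pressures, the phases and the $\zeta_\pi$. Evaluated in the order of Section~\ref{sec:algo}, its derivative is measurable in $t$, locally bounded, and locally Lipschitz in the state, as long as the plant state is in $\mathcal O$. There is thus a unique maximal solution in $\mathcal O$, defined on some $[0,T_{\max})$.

\emph{Step 1: errors, stroke and force.} By Eqs.~\eqref{eq:dnu} and \eqref{eq:eps}:
\[
\nu(t)\leqslant\nu(0)+\frac{n\eps_0^2}{2k_0}\int_0^t\exp\bigl(-2\mu(t-\tau)-2\gamma\tau\bigr)\,\mathrm d\tau
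\leqslant\nu(0)+\frac{n\eps_0^2}{4k_0\max\{\mu,\gamma\}}\leqslant\frac{m_0r^2}2.
\]
This gives the bounds on $\sigma$ and $e$ in Eq.~\eqref{eq:tube}. The bound on $\xi$ follows from $\dot\xi_j=-\lambda_j\xi_j+\sigma_j$ and Eq.~\eqref{eq:init}. The radius is safe, $\hat\theta\in\Theta$, and $f_p=f_{pr}-e+\delta$ with $|\delta_j|\leqslant\Delta$. Hence Eq.~\eqref{eq:margins} holds for every cylinder on $[0,T_{\max})$.

\emph{Step 2: pressures.} Lemma~\ref{lem:press} gives $d_{ij}\geqslant d_*-2\eps_0\geqslant d_*/2$.

\emph{Step 3: the remaining signals.} The bounds on $\xi$ and $\sigma$ bound $\dot x$, $\dot x_r$ and $\ddot x_r$. Equations~\eqref{eq:mech} and \eqref{eq:margins} bound $\ddot x$, and therefore the derivative of $\ddot x_r$. Equation~\eqref{eq:adapt} bounds the derivative of $\hat\theta$. It follows in turn that $\dot f_{pr}$, $v$, $D$, $\dot\delta$ and $w$ are bounded, where $|\dot\delta|\leqslant D+\gamma\Delta$ is used. By Eq.~\eqref{eq:sum}, the denominators in Eq.~\eqref{eq:u} satisfy:
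\[
\hat c_iy_i+\hat c_{i'}y_{i'}\geqslant\frac{\ul c\,(\sqrt{d_i}+\sqrt{d_{i'}})}{s\sqrt{A_a}}\geqslant\frac{\ul c}{s}\sqrt{\frac{\Delta}{A_a}}.
\]
So $u$, $\psi_i$ and $\dot\zeta_\pi$ are bounded, and $\dot\phi\leqslant C/\eps$. None of these constants depends on $\eps_0$.

If $T_{\max}$ were finite, the state would stay in a compact subset of its domain, contrary to maximality. This proves a).

\emph{Step 4: convergence.} If $\gamma>0$, then $\eps\in L_2$, and Eq.~\eqref{eq:dnu} gives $\sigma,e\in L_2$. Their derivatives are bounded by Eqs.~\eqref{eq:ds} and \eqref{eq:de} and Step~3. By Lemma~\ref{lem:tao}, $\sigma,e\to0$. Hence $\xi\to0$, $\dot\xi\to0$ and $f_{pr}-f_p=e-\delta\to0$. The joint angles are smooth functions of $x$ on $\ol{\mathcal X}$, which completes b). Part c) follows from Eqs.~\eqref{eq:exp} and \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:region}]
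Fix a safe radius $r$. The derivation of Eq.~\eqref{eq:exp} uses only Eq.~\eqref{eq:ideal} and $x\in\mathcal X$, so the solution with $\delta\equiv0$ tends to zero. Choose $T$ at which it has $\nu\leqslant m_0r^2/8$ and $|\xi_j|\leqslant r/(2\lambda_j)$. Decrease $\ell$ and $\Delta$ until it satisfies Eq.~\eqref{eq:margins} on $[0,T]$ with $(2\ell,2\Delta)$ in place of $(\ell,\Delta)$. The radius remains safe.

By Gronwall's inequality, for small $\eps_0$, any input with $|\delta_j|\leqslant\eps_0$ changes the solution of Eq.~\eqref{eq:ideal} by at most $C\eps_0$ on $[0,T]$. For small $\eps_0$, the dithered solution therefore satisfies Eq.~\eqref{eq:margins} on $[0,T]\cap[0,T_{\max})$. If $T<T_{\max}$, it also has $\nu(T)\leqslant m_0r^2/4$ and $|\xi_j(T)|\leqslant r/\lambda_j$, so Step~1 applies from time $T$. In either case, the errors are bounded and Eq.~\eqref{eq:margins} holds on $[0,T_{\max})$. Together with $\eps_0\leqslant\min\{\Delta,d_*/4\}$, this is all that Steps~2--4 use.
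\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rest}]
The component is open and connected. It therefore contains a smooth path $\bar x$ on $[0,1]$ from $x(0)$ to $x_\infty$ that is constant near both ends. Put $x_d(t)=\bar x(\min\{t/T,1\})$.

Then $|f_d-g(x_d)|\leqslant C/T$. For all large $T$, these motions are thus admissible, with a common safe radius, common margins and common derivative bounds. The constants of Theorem~\ref{thm:main} can be taken independent of $T$. Also $|\dot x_d|+|u_{fd}|\leqslant C/T$, and both terms vanish for $t\geqslant T$.

Take $0<\gamma\leqslant\rho$. Since $E(0)=0$, Eq.~\eqref{eq:exp} gives $E\leqslant C\eps$. By Eq.~\eqref{eq:lip}, the quantities $|v_j|$, $|\dot x_j|$ and $D_j$ are at most $C(1/T+\eps_0)$ for all $t$, and at most $C\eps$ for $t\geqslant T$. Hence $|u_j|\leqslant C(1/T+\eps_0)\leqslant\ol u$ for large $T$ and small $\eps_0$. Finally, $\dot\phi_j=D_j/\eps$ is bounded on $[0,T]$ and on $[T,\infty)$.
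\end{proof}

\section{Proof of Theorem \ref{thm:iff}}
\label{app:iff}

\begin{proof}
Assume b). Every force in $\mathcal F$ is produced by some pressures in $(p_r,p_s)$, so there is a state in $\mathcal O$ with $E(t_1)=0$. Theorem~\ref{thm:main}, started at $t_1$ with $\gamma>0$, gives a).

Assume a). Since $x_d-x\to0$, the desired position eventually stays in a compact subset of $\mathcal X$. Let $d>0$ be a lower bound for the pressure margins. By Eq.~\eqref{eq:sum}, $\ul F_j+2d\leqslant f_{pj}\leqslant\ol F_j-2d$.

Equation~\eqref{eq:mech} has the form $f_p=\ddt(\mathbf M(x)\dot x)+Q(x,\dot x)$ with $Q$ continuous, and the same identity holds for $f_d$ and $x_d$. For each fixed $T>0$, the convergence of positions and velocities therefore gives:
\[
\frac1T\int_t^{t+T}(f_p-f_d)\,\mathrm d\tau\to0\qquad(t\to\infty).
\]
The function $f_d$ is Lipschitz. So $T$ can be chosen such that $f_d(t)$ always differs from its mean over $[t,t+T]$ by at most $d/2$. For large $t$, it follows that $\ul F_j+d\leqslant f_{jd}(t)\leqslant\ol F_j-d$. This is b).
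\end{proof}

\section{Proof of Theorem \ref{thm:plain}}
\label{app:plain}

\begin{proof}
Consider one cylinder. At fixed $x$ and $f_p$, both pressures are affine functions of $z$ with positive slope. Thus $y_1$ and $y_3$ have negative $z$-derivatives, while $y_2$ and $y_4$ have positive ones. In $\mathcal O$, this gives:
\[
0<h_1,h_2<1,\qquad \partial_zh_1<0<\partial_zh_2.
\]
Let $z^*$ belong to the executing solution. The curve $(x_d,f_d,z^*)$ keeps its margins. Hence the closed cubes of some fixed size centred on its points all lie in one compact set of states with positive margins. On this set the derivatives of $h_1$ and $h_2$ are bounded, and $\partial_zh_1\leqslant-\omega$, $\partial_zh_2\geqslant\omega$ for some $\omega>0$.

Suppose that each cylinder has so far stayed in its moving cube. Compare Eq.~\eqref{eq:z} for the two solutions by changing first $u_f$, then $(x,f_p)$, and then $z$. This gives:
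\[
\alpha\ddt|z-z^*|\leqslant|u_f-u_{fd}|+C|u_{fd}|\bigl(|x-x_d|+|f_p-f_d|\bigr)-\omega|u_{fd}|\,|z-z^*|.
\]
For the undithered law, $u_f=v$. The function $u_{fd}$ is bounded. By Lemma~\ref{lem:err} with $\eps_0=0$, the first two terms are at most $CE(0)\exp(-\rho t)$. With $I(t)=\beta\omega\int_0^t|u_{fd}|\,\mathrm d\tau$, it follows that:
\begin{equation}
|z-z^*|(t)\leqslant|z-z^*|(0)\exp(-I(t))+CE(0)\int_0^t\exp\bigl(I(\tau)-I(t)-\rho\tau\bigr)\,\mathrm d\tau\leqslant CE_0.\label{eq:zz}
\end{equation}

For small $E_0$, this bound and Lemma~\ref{lem:err} keep every cylinder in the concentric cube of half the size. No cylinder can therefore leave its cube. The velocities are bounded, so the solution is global and keeps its margins. The pressures are Lipschitz functions of $(x,f_p,z)$ on the cubes, which gives the stated bounds. If $I(t)\to\infty$, the middle expression of Eq.~\eqref{eq:zz} tends to zero by dominated convergence. This proves a).

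For b), Eq.~\eqref{eq:exp} with $E(0)=\eps_0=0$ gives $x\equiv x_d$ on the interval of existence. A maximal solution that kept its margins would be global, and it would then execute $x_d$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\begin{proof}
The amounts of oil in the two chambers are measured by:
\[
Z_a=x\exp\bigl(\alpha(p_a-p_r)\bigr),\qquad Z_b=(s-x)\exp\bigl(\alpha(p_b-p_r)\bigr).
\]
By Eqs.~\eqref{eq:pa} and \eqref{eq:pb}:
\[
\dot Z_a=\frac{Z_a}{A_a}(c_1y_1u^+-c_2y_2u^-),\qquad
\dot Z_b=\frac{Z_b}{A_b}(c_3y_3u^--c_4y_4u^+).
\]
Put $Z=RZ_a+Z_b$. The hypotheses give $F_0-f_p\geqslant R^2F_c$, and $A_b(p_b-p_r)=A_a(p_a-p_r)+F_0-f_p$. Since $A_a\geqslant A_b$, it follows that:
\[
p_b\geqslant p_a,\qquad \frac{c_4\sqrt{p_b-p_r}}{A_b}\geqslant R\,\frac{c_1\sqrt P}{A_a}\geqslant R\,\frac{c_1\sqrt{p_s-p_a}}{A_a}.
\]
Where $u\geqslant0$, these inequalities give $-\dot Z_b\geqslant R\dot Z_a$, so $\dot Z\leqslant0$. Where $u\leqslant0$, one has $\dot Z_a\leqslant0$ and $c_3y_3u^-\leqslant|u_f|$, so $\dot Z\leqslant s\exp(\alpha P)|u_f|/A_b$.

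Let $W=f_p+\beta\int_{s/2}^x\kappa(\tau)\,\mathrm d\tau$, and define $W_d$ in the same way from $f_d$ and $x_d$. Then $\dot W=\beta u_f$, $\dot W_d=\beta u_{fd}\geqslant0$ and $|W-W_d|\leqslant\mathcal E$. On an interval $[t_1,t_2]$ with $u\leqslant0$, this implies:
\[
\beta\int_{t_1}^{t_2}|u_f|\,\mathrm dt=W(t_1)-W(t_2)\leqslant W_d(t_1)-W_d(t_2)+2\mathcal E\leqslant2\mathcal E.
\]
Summing over the $N$ intervals gives:
\[
Z(T)-Z(0)\leqslant\frac{2N\mathcal E\,s\exp(\alpha P)}{\beta A_b}.
\]
On the other hand, in $\mathcal O$ the value of $Z$ lies between $s+(R-1)x$ and $\exp(\alpha P)\,(s+(R-1)x)$. Since $s+(R-1)x\leqslant Rs$:
\[
Z(T)-Z(0)\geqslant(R-1)\bigl(x(T)-x(0)\bigr)-Rs\bigl(\exp(\alpha P)-1\bigr).
\]
The last two inequalities give Eq.~\eqref{eq:lower}. Under exact tracking, $u_f=u_{fd}\geqslant0$, so $u\geqslant0$ almost everywhere and $N=0$. This is impossible when the bracket is positive.
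\end{proof}

\end{document}
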